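# Near-Linear Data Shapley for Nearest Neighbor Classifiers with Floating-Point and Real Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient exact algorithms for the Data Shapley values of a hard-label weighted $K$ nearest neighbor classifier (WKNN-Shapley) need weights on a uniform grid of $W$ levels. For two classes and $N$ training points, Wang, Mittal and Jia compute all values in $O(WK^2N^2)$ operations, and Lyu and Peng in $O(WK^2N)$. We remove the grid.

For floating-point weights that decrease with distance, with $W$ possible significands and *any* range of exponents, we compute the exact values in $\tilde O(WKN)$ operations. Under the Strong Exponential Time Hypothesis (SETH), the product $NW$ cannot be improved polynomially.

For arbitrary real weights, we obtain additive error $\delta$ deterministically in $O(N)+\tilde O(K^3/\delta)$ operations. For real weights that decrease with distance, a randomized algorithm obtains *relative* error $\varepsilon$ in $\tilde O(K^2N/\varepsilon^2)$ operations. This last guarantee excludes only the points of the query's class that lie beyond every point of the other class, and for those points relative approximation is NP-hard.

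## 1 Introduction

Data valuation asks how much each training example contributes to a model. Data Shapley (Ghorbani and Zou, 2019) answers with the example's average marginal contribution. This average ranges over exponentially many subsets, but Jia et al. (2019) showed that for unweighted $K$ nearest neighbors (KNN) it costs no more than sorting.

**Weighted KNN-Shapley.** When neighbors vote with weights, the algorithm of Jia et al. takes $O(N^K)$ time. The main theorem of Wang, Mittal and Jia (2024) lowers this to $O(WK^2N^2)$ for the hard-label binary classifier, provided that the weights lie on $W$ equally spaced levels. Lyu and Peng (2026) reach $O(WK^2N)$ under the same hypothesis.

**Open question: is the grid necessary?** Kernel weights such as $e^{-d}$ are real numbers and can span many orders of magnitude. Rounding them to a grid can change a Shapley value by $1/2$, however fine the grid is (Section 3). Lyu and Peng avoid rounding for regression and soft labels by writing the normalization term as an integral. A hard-label vote is a discontinuous threshold, and that result does not cover it.

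We make four contributions.

**An exact algorithm for floating-point weights (Section 4.1).** We compute all values in $\tilde O(WKN)$ operations, where $W$ now bounds only the significand of a weight. Grid weights are a special case. For the normal bfloat16 numbers in $(0,1]$ our parameter is $W=2^8$, whereas a uniform grid containing them has about $2^{133}$ levels.

**A deterministic approximation for real weights (Section 4.2).** We compute all values of the unrounded game within $\delta$ in $O(N)+\tilde O(K^3/\delta)$ operations. A variant keeps the symmetry and null player axioms.

**Relative error in near-linear time (Section 4.3).** We give an unbiased estimator whose variance falls at least quadratically with its runtime, up to logarithms. It yields relative error $\varepsilon$ in $\tilde O(K^2N/\varepsilon^2)$ operations for all points outside an explicit *tail*. This includes values as small as $N^{-2}$.

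**Lower bounds (Section 5).** Under SETH the product $NW$ in the exact algorithm is necessary. Relative approximation of tail points is NP-hard.

| Weights | Guarantee | Runtime | Source |
|---|---|---|---|
| real | exact | $O(N^K)$ | Jia et al. |
| grid | exact | $O(WK^2N^2)$ | Wang et al. |
| grid | additive $\delta$, deterministic | $O(WK^3N/\delta)$ | Wang et al. |
| grid | exact | $O(WK^2N)$ | Lyu and Peng |
| grid or monotone floating-point | exact | $\tilde O(WKN)$ | Theorem 6 |
| real | additive $\delta$, deterministic | $O(N)+\tilde O(K^3/\delta)$ | Theorem 9 |
| monotone real | relative $\varepsilon$ outside the tail, randomized | $\tilde O(K^2N/\varepsilon^2)$ | Theorem 12 |

## 2 Preliminaries

**Setup & Goal.** Fix a validation point and a training set with two classes. Number the training points $1,\dots,N$ from nearest to farthest, with ties broken once and for all. Assume $N\ge2$ and $1\le K\le N$. We want the values of all $N$ points.

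### 2.1 Data Shapley

**Definition 1 (Shapley, 1953).** Let $v$ be a utility function on the subsets of $[N]$. The value of point $i$ is
$$\phi_i=\mathbb E[v(S\cup\{i\})-v(S)],$$
where $S$ is the set of points that precede $i$ in a uniformly random permutation.

### 2.2 Weighted KNN-Shapley

Point $j$ has a weight $w_j\ge0$. It is *positive* ($\sigma_j=1$) if it has the validation label and *negative* ($\sigma_j=-1$) otherwise. Write
$$a_j=\sigma_jw_j,\qquad a(U)=\sum_{j\in U}a_j,\qquad u(s)=\mathbf 1[s\ge0].$$
Let $\mathrm{top}_K(S)$ consist of the $\min(K,|S|)$ nearest members of $S$. We use the utility of Wang et al.:
$$v(S)=u\big(a(\mathrm{top}_K(S))\big).$$
The weights are *monotone* if $w_1\ge\dots\ge w_N$, as they are for every kernel that decreases with distance.

The next lemma collects elementary facts. The case analysis and the sign and order properties are due to Wang et al. All proofs are in Appendix B.

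**Lemma 2.** For $S\subseteq[N]\setminus\{i\}$, let $S^-=\mathrm{top}_{K-1}(S)$ and let $m$ be the $K$-th nearest member of $S$. If $|S|<K$, put $m=N+1$ and $a_{N+1}=0$. Then
$$v(S)=u(a(S^-)+a_m),\qquad v(S\cup\{i\})=u(a(S^-)+a_{\min(i,m)}),\tag{1}$$
and $|\phi_i|\le K/i$. If the weights are monotone, then $\sigma_i[v(S\cup\{i\})-v(S)]\ge0$, and $|\phi_i|\ge|\phi_j|$ whenever $i<j$ and $\sigma_i=\sigma_j$.

**Remark 1 (Runtime).** As in the earlier work, we count arithmetic operations and comparisons for one validation point. Sorting adds $O(N\log N)$. A uniform random draw counts as one operation. The notation $\tilde O$ hides polylogarithmic factors in $N,W,1/\varepsilon,1/\delta$, and logarithms in runtimes are taken to be at least 1.

### 2.3 Baseline Algorithms

Wang et al. count subsets by size and total signed weight. Their table has $O(K)$ sizes and $O(KW)$ totals, and is rebuilt for each point. Lyu and Peng share the tables among all points. Wang et al. also give a deterministic approximation that truncates the table after $M^\star$ points. It has error $O(K/M^\star)$ and runtime $O(WK^2NM^\star)$.

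Permutation sampling needs no grid. For monotone weights, the mean of $T$ samples has variance $|\phi_i|(1-|\phi_i|)/T$. Resolving a value of order $N^{-2}$ therefore takes on the order of $N^2$ samples.

## 3 Doing Without a Uniform Grid

**Challenge #1: dynamic range.** A grid must be fine enough for the lightest weight and long enough for the heaviest. **Solution #1: a table that follows the scale.** We scan from near to far. A partial vote that exceeds everything the remaining points can contribute is already decided. The undecided votes are small multiples of the current floating-point unit, so few of them need to be stored.

**Challenge #2: rounding changes the game.** Take $N=K=2$ and $a=(-1,1-\eta)$ with $0<\eta<1$. The values are $(-1,0)$. At any fixed precision, if $\eta$ is small enough, rounding to nearest makes the two weights equal. The values then become $(-\frac12,\frac12)$. **Solution #2: round probabilities.** We keep all sums of weights exact and coarsen the probability of winning, viewed as a function of the partial vote. A distant point is rarely among the $K$ nearest members of a random coalition, so the coarsening can grow with the distance rank.

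**Challenge #3: small values.** An additive guarantee says little about values below its tolerance. **Solution #3: sample what was rounded off.** We always round down. The missing part of a value is then the mean of a random variable that is nonnegative and uniformly small, and such a variable has very small variance.

## 4 Data Shapley for Floating-Point and Real Weights

### 4.1 Exact WKNN-Shapley Calculation

**Definition 3.** The weights are *$W$-floating* if they are given as $a_j=\mu_j2^{e_j}$, with integers $|\mu_j|\le W$ and integers $e_1\ge\dots\ge e_N$.

The utility is invariant under positive scaling. Weights on a grid of $W$ levels are therefore $W$-floating, with all $e_j=0$. Monotone floating-point weights with $b$-bit significands are $2^b$-floating: normalize the significands, and give zero weights the smallest exponent.

#### 4.1.1 All Values Come from One Gradient

Introduce variables $\xi_1,\dots,\xi_N$, $c_1,\dots,c_N$ and $d_0,\dots,d_{K-1}$. With $\xi^A=\prod_{j\in A}\xi_j$, define
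$$\Phi=\sum_{|A|=K}c_{\max A}\,u(a(A))\,\xi^A+\sum_{|A|<K}d_{|A|}\,u(a(A))\,\xi^A .$$
Also define
$$\alpha(m,k)=\frac1{k\binom mk},\qquad \beta(m,k)=\frac1{(m-k)\binom mk},$$
with the convention $\alpha(m,0)=\beta(m,m)=0$.

**Lemma 4.** Set $\xi_j=1$ and $d_k=\alpha(N,k)+\beta(N,k)$. Set $c_m=\alpha(m,K)+\beta(m,K)$ for $m\ge K$, and $c_m=0$ otherwise. At this point,
$$\phi_i=\frac{\partial\Phi}{\partial\xi_i}-\sum_{m=\max(i,K)}^N\beta(m,K)\frac{\partial\Phi}{\partial c_m}-\sum_{k=0}^{K-1}\beta(N,k)\frac{\partial\Phi}{\partial d_k}.\tag{2}$$

#### 4.1.2 A Dynamic Program That Follows the Scale

A gradient costs only a constant factor more than the function, so it suffices to evaluate $\Phi$ quickly. We process blocks of at most $K$ points that share an exponent. A single block may need $\Theta(KW)$ partial votes. The key fact is that all blocks together need only $O(NW)$, even when most blocks are short.

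**Lemma 5.** Let $\mathcal L=\min\{K,\ \log(WK)\log\log(WK)\}$. For $W$-floating weights, $\Phi$ has a division-free arithmetic circuit of size $O(WKN\mathcal L)$. The circuit can be constructed in that many operations.

**Theorem 6.** For $W$-floating weights, the exact values $\phi_1,\dots,\phi_N$ can be computed in
$$O(WKN\mathcal L)=\tilde O(WKN)$$
operations, regardless of the range of the exponents.

Since $\mathcal L\le K$, this bound is never worse than that of Lyu and Peng on grid weights.

### 4.2 Deterministic Approximation for Real Weights

**Step functions.** A list of jumps $(x_t,\lambda_t)$ represents the function $f(s)=\sum_t\lambda_t\mathbf 1[s\ge x_t]$. We call it *admissible* if $0\le f\le1$ and $\sum_t|\lambda_t|\le2$. Shifts and convex combinations preserve admissibility.

We store the list in a balanced search tree keyed by $x_t$. The tree keeps subtree sums of the positive and of the negative $\lambda_t$, together with one global scale factor. With $p$ jumps, an insertion, an evaluation or a positive rescaling takes $O(\log p)$ operations.

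**Lemma 7 (Coarsening).** For admissible $f$ with $p$ jumps and $\eta>0$, there is an admissible function $C_\eta f$ with
$$f-\eta\le C_\eta f\le f.$$
It is zero if $\eta\ge1$. Otherwise it has $O(1/\eta)$ jumps and can be computed in $O(\eta^{-1}\log p)$ operations. If the jumps of $f$ are nonnegative, so are those of $C_\eta f$.

**Scanning the random coalition.** Fix a point $i$ and give the other points the positions $1,\dots,n=N-1$ in order of distance. For the random set $S$ of Definition 1, a given $k$-subset of $[j]$ equals $S\cap[j]$ with probability $k!(j-k)!/(j+1)!$. This has two consequences:

- The size of $S\cap[j]$ is uniform on $\{0,\dots,j\}$, and given its size the set is uniform.
- Given $S\cap[j-1]$, of size $k$, position $j$ belongs to $S$ with probability $\theta_{j,k}=\frac{k+1}{j+1}$.

A *scan* is specified by reals $b_1,\dots,b_n$, a cap $0\le\kappa\le K$, and admissible payoffs $\psi_0,\dots,\psi_n,\psi_\infty$ with at most two jumps each. It visits the positions in order and adds $b_j$ to a running sum $s$ whenever $j\in S$. If the number of members reaches $\kappa$ at position $j$, it stops and pays $\psi_j(s)$. If this never happens, it pays $\psi_\infty(s)$.

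For $0\le k\le\min(j,\kappa)$, let $h_{j,k}(s)$ be the expected payoff after position $j$, given $k$ members and sum $s$. The boundary values are $h_{j,\kappa}=\psi_j$, and $h_{n,k}=\psi_\infty$ for $k<\kappa$. For $k<\min(j,\kappa)$,
$$h_{j-1,k}(s)=(1-\theta_{j,k})\,h_{j,k}(s)+\theta_{j,k}\,h_{j,k+1}(s+b_j).\tag{3}$$

Fix an integer resolution $T\ge2$. Define $\tilde h$ by the same boundary values and
$$\tilde h_{j-1,k}(s)=(1-\theta_{j,k})\,\tilde h_{j,k}(s)+\theta_{j,k}\,(C_{j/T}\tilde h_{j,k+1})(s+b_j).\tag{4}$$
Only the second term is coarsened, so a run of the scan meets at most $K$ roundings. The *residual* $r_{j,k}=\tilde h_{j,k}-C_{j/T}\tilde h_{j,k}$ takes values in $[0,j/T]$.

**Lemma 8.** Let $\Delta=K^2\ln N/T$ and $J=\min(n,T)$. Every $\tilde h_{j,k}$ is admissible, and the following hold.

1. For every $j$, $\ \frac1{j+1}\sum_k\|h_{j,k}-\tilde h_{j,k}\|_\infty\le\Delta$.
2. With $U$ a uniform $(k-1)$-subset of $[j-1]$ and $b(U)=\sum_{t\in U}b_t$,
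$$h_{0,0}(0)-\tilde h_{0,0}(0)=\sum_{j=1}^n\sum_{k=1}^{\min(j,\kappa)}\frac{k}{j(j+1)}\,\mathbb E\,r_{j,k}(b(U)+b_j).$$
3. A sweep through $j=J,\dots,0$ takes $O(KT\log^2T)$ operations, and holds every $\tilde h_{j,k}$ in stored form while it is at $j$. For $j\ge J$, any $\tilde h_{j,k}$ can be written down in $O(K)$ operations.

Two backward sweeps and one forward sweep serve all $N$ points at once.

**Theorem 9.** For arbitrary real weights and $0<\delta<1$, a deterministic algorithm computes estimates with $\max_i|\hat\phi_i-\phi_i|\le\delta$ in $O(N)+\tilde O(K^3/\delta)$ operations.

**The fairness axioms can be kept.** At higher accuracy, we can output an exact rounding of the true values.

**Corollary 10.** In $O(N)+\tilde O(K^4/\delta^2)$ operations, a deterministic algorithm outputs $\mathrm{sign}(\phi_i)\,\rho(|\phi_i|)$ for all $i$. Here $\rho$ is one nondecreasing function, common to all points, with $\max(0,x-\delta)\le\rho(x)\le x$. In particular, the output satisfies the symmetry and null player axioms and never reverses the order of two values.

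For $\delta=K/M^\star$ this costs $O(N)+\tilde O(K^2M^{\star2})$, compared with $O(WK^2NM^\star)$ for the approximation of Wang et al. At their choice $M^\star=\sqrt N$, the runtime is near-linear.

### 4.3 Relative Error for Real Weights

For monotone weights, $|\phi_i|$ is itself the value of a scan with nonnegative payoffs. We compute its rounded value and estimate the remainder in Lemma 8(2) by sampling.

**Theorem 11.** Let the weights be monotone. After $O(N)$ preprocessing, for any $i$ and any integer $T\ge2$, one can compute in $O(KT\log^2(NT))$ operations a random variable $X_i\ge0$ with
$$\mathbb EX_i=|\phi_i|,\qquad \operatorname{Var}X_i\le\min\left\{\frac{K^2\ln N}{T^2}\,|\phi_i|,\ \frac{K^4\ln^2N}{T^3}\right\}.$$

The values within a class are ordered, so only a few of them have to be estimated. Call a positive point $i$ a *tail point* if there is no negative point $j>i$ with $w_j>0$.

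**Theorem 12.** Let the weights be monotone reals and let $0<\varepsilon,\delta<1$.

1. In $O(N)+\tilde O(K^2\varepsilon^{-2}\delta^{-1/2})$ operations, one can compute estimates such that, with probability at least $1-N^{-2}$,
$$|\hat\phi_i-\phi_i|\le\varepsilon(|\phi_i|+\delta)\quad\text{for all }i.$$
Moreover, $\sigma_i\hat\phi_i\ge0$ always, and null players always receive $0$.
2. In $\tilde O(K^2N/\varepsilon^2)$ operations, with the same probability, one obtains $|\hat\phi_i-\phi_i|\le\varepsilon|\phi_i|$ for every point outside the tail. Each tail point has error at most $\varepsilon\max(|\phi_i|,N^{-2})$.

**Remark 2.** These guarantees concern one validation point. Errors add over a validation set, so the relative guarantee then refers to the sum of the absolute per-query values.

## 5 Lower Bounds

**Theorem 13.** Assume SETH and let $\gamma>0$. No algorithm computes all values for monotone $W$-floating weights, even within additive error $N^{-K}/5$, in time
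$$\big(N+W+(NW)^{1-\gamma}\big)K^{O(1)}.$$

**Remark 3 (Bit complexity).** Theorem 13 concerns ordinary running time, whereas Theorem 6 counts arithmetic operations. The two can be compared in one model. Each $\phi_i$ is a sum of at most $(N+1)^K$ terms $\alpha$ or $-\beta$. For the accuracy above, it therefore suffices to round these constants to $O(K\log N)$ bits.

Formula (2) is linear in the constants, so after scaling its value is an integer of $O(K\log N)$ bits. Our division-free circuit can compute this integer modulo a power of two with $O(K\log N)$ bits. The total time is $\tilde O(WK^2N)$, apart from reading the exponents. Thus the product $NW$ is tight under SETH.

**Proposition 14.** For monotone integer weights written in binary, with $K$ part of the input, it is NP-hard to decide whether a tail point has nonzero value. Hence it is NP-hard to approximate that value within any factor. Furthermore, suppose the guarantee of Theorem 12(1), with $\varepsilon=1/4$, can be met in $N^{O(1)}\delta^{-c}$ operations. Then Subset Sum on $n$ integers can be solved in $2^{cn}n^{O(1)}$ operations.

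Our exponent $c=1/2$ corresponds to the meet-in-the-middle bound of Horowitz and Sahni (1974). That bound was recently improved (Li and Ye, 2026; OpenAI, 2026), and we do not claim that $1/2$ is optimal.

## 6 Conclusion

Hard-label WKNN-Shapley does not need a uniform grid. Exact values cost time near-linear in $N$ and in the number of significands, independently of the dynamic range. For monotone real weights, near-linear time gives relative accuracy outside the tail.

The multi-class utility of Wang et al. is an average of binary games, and our algorithms can be run on each of them. We do not treat the plurality utility with more than two classes, and we have not evaluated the algorithms experimentally. It remains open whether Theorem 12(2) can be derandomized in near-linear time.

## References

- Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1).
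- Banerjee, S. and Lofgren, P. (2015). Fast bidirectional probability estimation in Markov models. *NIPS*.
- Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoretical Computer Science*, 22.
- Cantor, D. and Kaltofen, E. (1991). On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica*, 28.
- Chen, L., Ma, B., Mao, Y., and Zhang, G. (2026). Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.
- Dyer, M. (2003). Approximate counting by dynamic programming. *STOC*.
- Feng, W. and Jin, C. (2024). Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267.
- Ghorbani, A. and Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *ICML*.
- Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., and Vigoda, E. (2011). An FPTAS for #Knapsack and related counting problems. *FOCS*.
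- Horowitz, E. and Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21.
- Jia, R., et al. (2019). Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB*, 12.
- Kakimura, N. and Terai, Y. (2025). Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.
- Li, B. and Ye, L. (2026). Subset Sum via partial match. arXiv:2610.10446.
- Lyu, Z. and Peng, L. (2026). Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.
- OpenAI (2026). Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math.
- Prasad, K. and Kelly, J. (1990). NP-completeness of some problems concerning voting games. *International Journal of Game Theory*, 19.
- Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58.
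- Sarpe, I., Georgakopoulos, T., and Gionis, A. (2026). Exact power indices for plurality-voting ensembles. arXiv:2610.17980.
- Shapley, L. (1953). A value for $n$-person games. *Contributions to the Theory of Games*, 2.
- Wang, J. T., Mittal, P., and Jia, R. (2024). Efficient Data Shapley for weighted nearest neighbor algorithms. arXiv:2401.11103.
- Zhang, G., Liu, Q., and Gionis, A. (2025). Shapley-based data valuation for weighted $k$-nearest neighbors. *NeurIPS*.
- Zhang, G., Oettershagen, L., Wang, L., and Gionis, A. (2026). Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033.

## Appendix A: Extended Related Works

**KNN valuation.** The closest works are Wang et al. (2024) and Lyu and Peng (2026). Both group coalitions by their $K$-th member, as Lemma 4 does. Linear dependence on $N$ for grid weights is due to Lyu and Peng. Zhang et al. (2025) handle weights by duplicating points, which defines a different game. Zhang et al. (2026) give a pseudo-polynomial algorithm and a #P-hardness result for hard-label Banzhaf values.

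**Exact power indices.** Fast polynomial arithmetic is used for weighted voting by Kakimura and Terai (2025) and for voting ensembles by Sarpe et al. (2026). Processing numbers of the form $\mu2^e$ one exponent at a time, with a truncated state, is folklore for knapsack problems. Lemma 5 combines these ideas with the top-$K$ rule through an amortized bound on the table widths. Proposition 14 adapts the classical hardness argument for null players in voting games (Prasad and Kelly, 1990).

**Approximate counting.** Coarsening a dynamic program by probability comes from deterministic knapsack counting (Gopalan et al., 2011). Correcting a rounded dynamic program by sampling goes back to Dyer (2003); see Feng and Jin (2024) and Chen et al. (2026) for faster counting algorithms. These results approximate a one-sided count. A Shapley value is a difference of such counts, so their relative guarantees do not transfer directly.

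Sampling small nonnegative residuals along a Markov chain is the principle of the bidirectional estimator of Banerjee and Lofgren (2015). Our additions are a coarsening that keeps a difference of monotone functions nonnegative, the tolerance $j/T$ that makes the sweep's cost independent of $N$, and the sharing of work among all points. The shifted rounding in Corollary 10 is a standard device, used for example by Saks and Zhou (1999).

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 2

Suppose $|S|\ge K$. Then $\mathrm{top}_K(S)=S^-\cup\{m\}$, and adding $i$ replaces $m$ exactly when $i<m$. If $|S|<K$, then $S^-=S$ and $i$ simply joins. This proves (1).

The marginal contribution of $i$ vanishes unless $|S\cap[i-1]|<K$. That size is uniform on $\{0,\dots,i-1\}$, so $|\phi_i|\le K/i$.

Now let the weights be monotone. For $i<m$ we have $\sigma_ia_i=w_i\ge\sigma_ia_m$. Since $u$ is nondecreasing, (1) gives the sign claim.

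For the order claim we use the standard identity (see Jia et al., 2019)
$$\phi_i-\phi_j=\sum_{S\subseteq[N]\setminus\{i,j\}}\frac{v(S\cup\{i\})-v(S\cup\{j\})}{(N-1)\binom{N-2}{|S|}}.\tag{5}$$
Let $i<j$ and $\sigma_i=\sigma_j=\sigma$. If $m<i$, the numerator is zero. Otherwise $\sigma a_{\min(i,m)}=w_i\ge\sigma a_{\min(j,m)}$, so $\sigma$ times the numerator is nonnegative. Hence $|\phi_i|-|\phi_j|=\sigma(\phi_i-\phi_j)\ge0$. ∎

### B.2 Proofs for Section 4.1

We use two published results.

- **Baur and Strassen (1983).** A circuit with $p$ gates $+,-,\times$ that computes a polynomial can be transformed, in $O(p)$ steps, into such a circuit with $O(p)$ gates that computes all its first partial derivatives.
- **Cantor and Kaltofen (1991).** Over any ring, two polynomials of degree less than $p$ can be multiplied in $O(\mathsf M(p))$ ring operations, where $\mathsf M(p)=p\log p\log\log p$.

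By Kronecker substitution, bivariate polynomials with degrees below $p_1$ and $p_2$ can then be multiplied in $O(\mathsf M(p_1p_2))$ operations.

**Proof of Lemma 4.** For $|A|\le K$, let $\mathrm{end}(A)=\max A$ if $|A|=K$, and $\mathrm{end}(A)=N$ otherwise. Then $\mathrm{top}_K(S)=A$ exactly when $S\cap[\mathrm{end}(A)]=A$. Therefore
$$v(S)=\sum_{|A|\le K}u(a(A))\,\mathbf 1\big[S\cap[\mathrm{end}(A)]=A\big].$$
Consider one indicator as a game, with $m=\mathrm{end}(A)$ and $k=|A|$. Its nonzero marginal contributions are the following.

- A point $i\in A$ contributes $+1$ when its predecessors within $[m]$ are exactly $A\setminus\{i\}$. This has probability $(k-1)!(m-k)!/m!=\alpha(m,k)$.
- A point $i\in[m]\setminus A$ contributes $-1$ when its predecessors within $[m]$ are exactly $A$. This has probability $k!(m-k-1)!/m!=\beta(m,k)$.

So the value of $i$ in this game is
$$(\alpha(m,k)+\beta(m,k))\,\mathbf 1[i\in A]-\beta(m,k)\,\mathbf 1[i\le m].$$
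Multiply by $u(a(A))$ and sum over $A$. The first terms add up to $\partial\Phi/\partial\xi_i$. The second terms give the rest of (2), because $\partial\Phi/\partial c_m$ sums $u(a(A))$ over the $K$-sets with maximum $m$, and $\partial\Phi/\partial d_k$ sums it over the $k$-sets. ∎

**Proof of Lemma 5.**

*Blocks and widths.* Cut each maximal run of equal exponents into consecutive blocks of size $K$, followed by at most one shorter block. Call the blocks $B_1,\dots,B_L$. Let $n_\ell=|B_\ell|$, and let $q_\ell=2^{e_j}$ for $j\in B_\ell$. Put $q_{L+1}=q_L$ and $R_{L+1}=0$, and define
$$R_\ell=\begin{cases}K&\text{if }n_\ell=K,\\ n_\ell+\lceil R_{\ell+1}/2\rceil&\text{if }n_\ell<K.\end{cases}$$
Backward induction gives $n_\ell\le R_\ell\le2K$. In both cases $R_\ell\le n_\ell+(R_{\ell+1}+1)/2$. Summing over $\ell$ yields
$$\sum_\ell R_\ell\le2N+L\le3N.\tag{6}$$

We claim that
$$|a(U)|\le WR_\ell q_\ell\quad\text{for all }U\subseteq B_\ell\cup\dots\cup B_L\text{ with }|U|\le K.\tag{7}$$
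If $n_\ell=K$, this holds because each weight involved is at most $Wq_\ell$. If $n_\ell<K$, then either $\ell=L$ or $q_{\ell+1}\le q_\ell/2$. Backward induction then gives $|a(U)|\le Wn_\ell q_\ell+WR_{\ell+1}q_{\ell+1}\le WR_\ell q_\ell$.

*Tables.* For $0\le k<K$, let $\omega_k(U)=c_{\max U}$ if $k+|U|=K$, and $\omega_k(U)=d_{k+|U|}$ if $k+|U|<K$. Define
$$H_\ell(k,s)=\sum_{\substack{U\subseteq B_\ell\cup\dots\cup B_L\\|U|\le K-k}}\omega_k(U)\,u(s+a(U))\,\xi^U .$$
Then $\Phi=H_1(0,0)$ and $H_{L+1}(k,s)=d_ku(s)$.

Table $\ell$ holds $H_\ell(k,tq_\ell)$ for $0\le k<K$ and integers $|t|\le WR_\ell$. By (7), this function is zero for $t<-WR_\ell$ and constant in $t$ for $t\ge WR_\ell$. So the table determines $H_\ell(k,\cdot)$ on all multiples of $q_\ell$.

Since $q_\ell$ is a multiple of $q_{\ell+1}$, each $H_{\ell+1}(k,tq_\ell)$ is either zero or a known entry of table $\ell+1$. Large powers of two are never needed to locate it: if $q_\ell/q_{\ell+1}>WR_{\ell+1}$, only the sign of $t$ matters.

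*Transition.* For a segment $B$ of a block, define the Laurent polynomials
$$P_B=\prod_{j\in B}(1+\xi_jyx^{\mu_j}),\qquad Q_B=\sum_{m\in B}c_m\xi_myx^{\mu_m}\prod_{j\in B,\ j<m}(1+\xi_jyx^{\mu_j}).$$
For $B=B_\ell$, write $P[r,z]$ and $Q[r,z]$ for the coefficients of $y^rx^z$. Split the sum defining $H_\ell$ according to $U\cap B_\ell$.

If this intersection has $K-k$ elements, it is all of $U$. If it has $r<K-k$ elements, then $\omega_k(U)=\omega_{k+r}(U\setminus B_\ell)$. Hence
$$H_\ell(k,tq_\ell)=\sum_{r<K-k}\sum_zP[r,z]\,H_{\ell+1}\big(k+r,(t+z)q_\ell\big)+\sum_zQ[K-k,z]\,u(t+z).\tag{8}$$

*Cost.* If $B$ consists of $B'$ followed by $B''$, then $P_B=P_{B'}P_{B''}$ and $Q_B=Q_{B'}+P_{B'}Q_{B''}$. A segment of $p$ points has coefficient arrays of size $O(p)\times O(Wp)$. Repeated halving therefore computes $P_{B_\ell}$ and $Q_{B_\ell}$ in $O(\mathsf M(Wn_\ell^2))$ operations, since the bounds for successive levels decrease geometrically.

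In (8) we have $|z|\le Wn_\ell\le WR_\ell$. Let $G(x,y)$ have coefficient $H_{\ell+1}(k,tq_\ell)$ at $y^kx^t$, for $0\le k<K$ and $|t|\le2WR_\ell$. The first sum in (8) is the coefficient of $y^kx^t$ in $P_{B_\ell}(1/x,1/y)\,G(x,y)$. The second sum is likewise one univariate product for each $k$.

Since $n_\ell^2\le KR_\ell$ and $R_\ell\le2K$, block $\ell$ costs
$$O(\mathsf M(WKR_\ell))=O(R_\ell\,\mathsf M(WK)).$$
By (6), the total is $O(N\,\mathsf M(WK))$.

For the other bound in $\mathcal L$, take single points as blocks and $R_\ell=K$ for all $\ell\le L$. Then (7) still holds, and (8) has $O(1)$ terms. Each of the $O(WK^2N)$ table entries costs $O(1)$ operations. ∎

**Proof of Theorem 6.** The required values of $\alpha$ and $\beta$ take $O(N)$ operations, by updating the binomial coefficients one step at a time. Apply the Baur–Strassen theorem to the circuit of Lemma 5, and evaluate the gradient at the point specified in Lemma 4. With suffix sums, (2) then gives all values in $O(N)$ further operations. ∎

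### B.3 Proofs for Section 4.2

**Proof of Lemma 7.** For $\eta\ge1$ the zero function works, so let $\eta<1$. Write $f=f^+-f^-$, where $f^+$ and $f^-$ accumulate the positive jumps and the absolute values of the negative jumps. Both are nondecreasing. Put $V=f^++f^-$, so that $V(\infty)\le2$.

Cut the line at the points $\min\{s:V(s)\ge r\eta\}$, for integers $1\le r\le V(\infty)/\eta$. This gives $O(1/\eta)$ intervals, each including its left endpoint if that is finite. On each of them $\lfloor V/\eta\rfloor$ is constant.

On each interval $I$, set $g^+=\inf_If^+$ and $g^-=\sup_If^-$. Writing $\operatorname{osc}$ for supremum minus infimum, we have on $I$
$$0\le f-(g^+-g^-)\le\operatorname{osc}_If^++\operatorname{osc}_If^-=\operatorname{osc}_IV\le\eta.$$
Define $C_\eta f=\max(0,g^+-g^-)$. Since $f\ge0$, it follows that $\max(0,f-\eta)\le C_\eta f\le f$.

The functions $g^\pm$ are nondecreasing, with values in $[0,f^\pm(\infty)]$. Taking a positive part does not increase total variation, so $C_\eta f$ has total variation at most $V(\infty)\le2$. It vanishes on the leftmost interval, where $g^+=0$. Listing one jump per distinct cut point therefore gives an admissible representation. If $f^-=0$, then $C_\eta f=g^+$ is nondecreasing.

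Each cut point, infimum and supremum is found by one search in the tree. ∎

**Proof of Lemma 8.** Admissibility follows from (4) and Lemma 7 by backward induction. Let $D_{j,k}=h_{j,k}-\tilde h_{j,k}$. It vanishes at the boundary states. Subtracting (4) from (3) gives
$$D_{j-1,k}(s)=(1-\theta_{j,k})\,D_{j,k}(s)+\theta_{j,k}\,(D_{j,k+1}+r_{j,k+1})(s+b_j).\tag{9}$$

*Part 1.* Taking supremum norms in (9),
$$\|D_{j-1,k}\|_\infty\le\frac{j-k}{j+1}\|D_{j,k}\|_\infty+\frac{k+1}{j+1}\Big(\|D_{j,k+1}\|_\infty+\frac jT\Big).$$
Sum over $k<\min(j,\kappa)$. The total coefficient of $\|D_{j,k}\|_\infty$ is at most $\frac{j-k}{j+1}+\frac k{j+1}=\frac j{j+1}$. Also $\sum_{k<K}(k+1)\le K^2$. Thus $E_j=\frac1{j+1}\sum_k\|D_{j,k}\|_\infty$ satisfies
$$E_{j-1}\le E_j+\frac{K^2}{T(j+1)},\qquad E_n=0.$$
The claim follows from $\sum_{j=1}^n\frac1{j+1}\le\ln N$.

*Part 2.* Unrolling (9) shows that $D_{0,0}(0)$ is the expected total collected by the scan, if it collects $r_{j,k}$ of the new sum whenever it adds its $k$-th member at position $j$. That event has probability $\frac1j\theta_{j,k-1}=\frac{k}{j(j+1)}$. Given the event, the earlier members form a uniform $(k-1)$-subset of $[j-1]$.

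*Part 3.* For $j\ge T$ the second term of (4) is zero. Moreover, $1-\theta_{j,k}=\binom j{k+1}\big/\binom{j+1}{k+1}$. Therefore
$$\tilde h_{j,k}=\frac{\binom{j+1}{k+1}}{\binom{n+1}{k+1}}\,\psi_\infty\qquad(j\ge J,\ k<\kappa,\ k\le j),$$
while $\tilde h_{j,\kappa}=\psi_j$. This gives the last claim, and it initializes the sweep in $O(KT)$ operations.

Keep one tree for each $k<\kappa$. To pass from $j$ to $j-1$, first compute all the functions $C_{j/T}\tilde h_{j,k+1}$. Then rescale tree $k$ by $1-\theta_{j,k}>0$, and insert the $O(T/j)$ shifted and scaled jumps prescribed by (4).

Each tree receives $\sum_{j\le J}O(T/j)=O(T\log T)$ jumps. Each jump costs $O(\log T)$ operations to find and insert. The total is $O(KT\log^2T)$. ∎

**Proof of Theorem 9.**

*An identity for all points.* For $\kappa\in\{K-1,K\}$, let $h^{(\kappa)}$ belong to the scan with cap $\kappa$, with $b_j=a_{j+1}$, and with all payoffs equal to $u$. Whichever point $i$ is removed, the points beyond it occupy the positions $j=i,\dots,n$ and have signed weights $b_j$. The functions $h^{(\kappa)}_{i-1,k}$ depend only on those positions.

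Condition on $S\cap[i-1]=U$, with $|U|=k$. If $k\ge K$, the marginal contribution of $i$ is zero. If $k<K$, the conditional means of $v(S)$ and $v(S\cup\{i\})$ are $h^{(K)}_{i-1,k}(a(U))$ and $h^{(K-1)}_{i-1,k}(a(U)+a_i)$, respectively.

For step functions $f$ and $F$ with jumps $(x_t,\lambda_t)$ and $(y_r,\nu_r)$, define
$$(f*F)(s)=\sum_r\nu_rf(s-y_r)=\sum_t\lambda_tF(s-x_t).$$
An admissible function with nonnegative jumps has total jump at most 1. On such functions, the two expressions show that $*$ is 1-Lipschitz in each argument for the supremum norm.

Let $F_{j,k}(s)=\Pr[s+a(U)\ge0]$, where $U$ is a uniform $k$-subset of $[j]$. Then $(f*F_{j,k})(s)=\mathbb Ef(s+a(U))$, and so
$$\phi_i=\frac1i\sum_{k<\min(i,K)}\Big[(h^{(K-1)}_{i-1,k}*F_{i-1,k})(a_i)-(h^{(K)}_{i-1,k}*F_{i-1,k})(0)\Big].\tag{10}$$

*The forward sweep.* We have $F_{j,0}=u$. For $1\le k\le j$,
$$F_{j,k}(s)=\Big(1-\frac kj\Big)F_{j-1,k}(s)+\frac kjF_{j-1,k-1}(s+a_j),$$
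where the first term is omitted if $k=j$. Define $\tilde F$ by the same recursion, with $C_{j/T}$ applied to the function in the second term.

Then $\|F_{j,k}-\tilde F_{j,k}\|_\infty\le kj/T$ by induction. Indeed, the two functions being averaged have errors at most $k(j-1)/T$ and $((k-1)(j-1)+j)/T$, and both bounds are at most $kj/T$. As in Lemma 8(3), sweeping through $j=0,\dots,J$ for all $k<K$ costs $O(KT\log^2T)$.

*The estimate.* Define $\hat\phi_i$ by (10), with $h^{(\kappa)}_{i-1,k}$ replaced by $C_{i/T}\tilde h^{(\kappa)}_{i-1,k}$ and $F_{i-1,k}$ replaced by $C_{i/T}\tilde F_{i-1,k}$. All these functions are admissible and have nonnegative jumps.

For $i\ge T$ the estimate is zero and needs no work. For $i<T$, the coarsened functions have $O(T/i)$ jumps and are recorded during the three sweeps. Each term of (10) then takes $O((T/i)\log T)$ operations. The total cost is $O(N+KT\log^2T)$.

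Each convolution in (10) changes by at most
$$\|h^{(\kappa)}_{i-1,k}-\tilde h^{(\kappa)}_{i-1,k}\|_\infty+(k+2)\,i/T .$$
By Lemma 8(1) and the bound $\sum_{k<K}(k+2)\le2K^2$,
$$|\hat\phi_i-\phi_i|\le2\Delta+4K^2/T .$$
Take $T=\lceil K^2(2\ln N+4)/\delta\rceil$. ∎

**Proof of Corollary 10.** Let $M=\lceil2K/\delta\rceil$, and run Theorem 9 with accuracy $\delta'=\delta/(8M)$. For $r=1,\dots,M$, consider the grid
$$\Gamma_r=\Big\{\frac\delta2+\frac{r\delta}{2M}+\frac{t\delta}2:\ t=0,1,2,\dots\Big\}.$$
These grids are disjoint, and their union has spacing $4\delta'$. Each interval $[|\hat\phi_i|-\delta',|\hat\phi_i|+\delta']$ therefore meets at most one grid. So some $\Gamma_r$ avoids the intervals of all points $i<M$. We find it by marking the grids that are met.

Let $\rho(x)$ be the largest element of $\Gamma_r\cup\{0\}$ that is at most $x$. It is nondecreasing and satisfies $\max(0,x-\delta)\le\rho(x)\le x$.

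For $i<M$ we have $\rho(|\hat\phi_i|)=\rho(|\phi_i|)$. If this number is nonzero, then $|\phi_i|>\delta/2>\delta'$, so $\hat\phi_i$ has the correct sign. For $i\ge M$, Lemma 2 gives $|\phi_i|\le\delta/2$, so $\rho(|\phi_i|)=0$. We can thus output $\mathrm{sign}(\phi_i)\rho(|\phi_i|)$ for every $i$. The cost is $O(N)+\tilde O(K^3/\delta')$, as claimed. ∎

### B.4 Proofs for Section 4.3

**Proof of Theorem 11.** Take cap $\kappa=K$. Let $b_j=a_j$ for $j<i$ and $b_j=a_{j+1}$ for $j\ge i$. Use the payoffs
$$\psi_\infty(s)=\sigma_i[u(s+a_i)-u(s)],\qquad \psi_j(s)=\begin{cases}\sigma_i[u(s-b_j+a_i)-u(s)]&\text{if }j\ge i,\\0&\text{if }j<i.\end{cases}$$
For $j\ge i$, monotonicity gives $\sigma_i(a_i-b_j)\ge0$. Each payoff is therefore the indicator of a possibly empty half-open interval, and is admissible with at most two jumps. By (1), the scan pays $\sigma_i[v(S\cup\{i\})-v(S)]$. Hence $h_{0,0}(0)=|\phi_i|$.

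Let
$$Z=\sum_{j=1}^n\sum_{k=1}^K\frac k{j+1}\le K^2\ln N .$$
Draw $(j,k)$ with probability $\frac{k}{(j+1)Z}$. If $k>j$, put $Y=0$. Otherwise draw a uniform $(k-1)$-subset $U$ of $[j-1]$ and put
$$Y=\frac Zj\,r_{j,k}(b(U)+b_j).$$
Since $0\le r_{j,k}\le j/T$, we have $0\le Y\le\Delta$. By Lemma 8(2),
$$\mathbb EY=|\phi_i|-\tilde h_{0,0}(0)\le|\phi_i| .$$
It follows that $\mathbb EY^2\le\Delta\min(|\phi_i|,\Delta)$.

Let $X_i$ be $\tilde h_{0,0}(0)$ plus the mean of $T$ independent copies of $Y$. It is nonnegative and unbiased. Its variance is at most $\Delta\min(|\phi_i|,\Delta)/T$, which is the stated bound.

For the runtime, the preprocessing tabulates the harmonic sums. Drawing $(j,k,U)$ and computing $b(U)$ then takes $O(K\log N)$ operations. Draw all $T$ samples first and sort them by $j$. Those with $j\le J$ are evaluated when the sweep reaches $j$, in $O(\log T)$ operations each. For $j>J$ we have $r_{j,k}=\tilde h_{j,k}$, which Lemma 8(3) supplies in $O(K)$ operations. The numbers $b_j$ and the payoffs are produced on demand. The total is $O(KT\log^2(NT))$. ∎

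**Proof of Theorem 12.**

*One point.* Put $\varepsilon'=\varepsilon/5$, $x_i=|\phi_i|$ and $T=\lceil(K/\varepsilon')\sqrt{(\ln N)/\delta}\,\rceil$. By Theorem 11, Chebyshev's inequality and the bound $(x_i+\delta)^2\ge4x_i\delta$,
$$\Pr\big[|X_i-x_i|>\varepsilon'(x_i+\delta)\big]\le\frac{K^2\ln N}{4T^2\varepsilon'^2\delta}\le\frac14 .$$
The median $\hat x_i$ of $O(\log N)$ independent copies fails this bound with probability at most $N^{-3}$. It costs $\tilde O(K^2\varepsilon^{-1}\delta^{-1/2})$ operations.

Write $y_i=x_i+\delta$ and $\hat y_i=\hat x_i+\delta$. For the analysis, suppose that all $N$ medians are drawn in advance; the algorithm computes only those that it reads. With probability at least $1-N^{-2}$,
$$(1-\varepsilon')y_i\le\hat y_i\le(1+\varepsilon')y_i\quad\text{for all }i.\tag{11}$$
Assume (11). If the procedure below exceeds the time bound that we derive under (11), we stop it and output zeros.

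*All points.* Treat each class separately, and renumber its points in order of distance. By Lemma 2, the sequence $y_t$ is nonincreasing. Start with the whole index range, and process a range $[l,r]$ as follows.

1. Compute $\hat x_l$ and $\hat x_r$ if they are not yet known, and assign them to $l$ and $r$. Stop if $r-l\le1$.
2. If $\hat y_l\le(1+4\varepsilon')\hat y_r$, assign $\hat x_r$ to all interior points and stop.
3. Otherwise recurse on the two halves, which share the midpoint.

The output for a point is its assigned number times the sign $\sigma$ of its class.

For an interior point $t$ in step 2,
$$(1-5\varepsilon')y_t\le\frac{(1-\varepsilon')y_l}{1+4\varepsilon'}\le\hat y_r\le(1+\varepsilon')y_t .$$
So its error is at most $\varepsilon y_t$. Endpoints satisfy the same bound by (11).

A range that is split in step 3 has
$$\frac{y_l}{y_r}>\frac{(1+4\varepsilon')(1-\varepsilon')}{1+\varepsilon'}\ge1+\varepsilon',$$
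where we used $\varepsilon'\le1/5$. Ranges at the same depth overlap only in endpoints, so the product of their ratios is at most $(1+\delta)/\delta$. Hence $O(\varepsilon^{-1}\log(2/\delta))$ ranges are split at each of the $O(\log N)$ depths. Only $\tilde O(1/\varepsilon)$ medians are computed, which gives the runtime in part 1.

All assigned numbers are nonnegative. If $x_t=0$, then $t$ is assigned $\hat x_r$ for some $r\ge t$, and $x_r=0$. A nonnegative variable with mean zero vanishes, so $\hat x_r=0$. This proves part 1.

*Relative error.* By Lemma 2, the marginal contributions of a point never cancel. A point $i$ outside the tail falls into one of three cases.

- If $w_i=0$, all later weights are zero, and (1) shows that $i$ is a null player.
- If $i$ is negative and $w_i>0$, it changes the utility of $S=\emptyset$. So $|\phi_i|\ge1/N$.
- If $i$ is positive, there is a negative point $j>i$ with $0<w_j\le w_i$. Then $v(\{j\})=0$ and $v(\{i,j\})=1$. So $\phi_i\ge\frac1{N(N-1)}$.

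Thus every point outside the tail is null or has $|\phi_i|\ge N^{-2}$. Part 2 follows from part 1 with $\varepsilon/2$ in place of $\varepsilon$ and with $\delta=N^{-2}$. ∎

### B.5 Proofs for Section 5

**Proof of Theorem 13.** We use the following case of the Direct-OR theorem of Abboud et al. (2022).

> Under SETH, for every $\gamma>0$ there is a constant $c$ such that the following problem has no $O(M^{2-\gamma})$-time algorithm. Given $M$ Subset Sum instances, each with at most $c\log M$ positive integers and target $O(M)$, decide whether at least one is solvable.

We may assume $\gamma<1/2$. Let the targets be $t_1,\dots,t_M\ge1$. Discard items that exceed their target, and answer yes if an item equals its target. Now every item of instance $r$ is less than $t_r$.

Let $K$ be one more than the largest number of items in an instance. Put $W=4\max_rt_r+1$, and let $\Lambda$ be the least power of two exceeding $KW$. For $r=1,\dots,M$ in turn, list the following points, with weights in units of $\Lambda^{-r}$:

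- two positive points, of weights $4t_r+1$ and $4t_r-1$;
- one negative point of weight $4x$ for each item $x$ of instance $r$, in decreasing order.

These weights are monotone and $W$-floating. They lie in $(0,1)$, so the kernel $e^{-d}$ realizes them. We have $N=O(M\log M)$, $W=O(M)$ and $K=O(\log M)$.

Let $i$ and $i+1$ be the positive points of group $r$. By (1), each numerator in formula (5) for $\phi_i-\phi_{i+1}$ is 0 or 1. It is 1 exactly when $m>i+1$ and
$$\Lambda^ra(S^-)\in[-4t_r-1,\,-4t_r+1).\tag{12}$$
If instance $r$ has a solution, the corresponding set $S$ has fewer than $K$ points and satisfies these conditions. Then $\phi_i-\phi_{i+1}\ge N^{-K}$.

Conversely, suppose that some $S$ avoiding $i$ and $i+1$ satisfies (12). Write
$$\Lambda^ra(S^-)=\Lambda z-4\Sigma+\tau .$$
Here the integer $z$ comes from the earlier groups. The number $\Sigma$ is a subset sum of instance $r$, with $0\le4\Sigma<\Lambda$. The term $\tau$ comes from the later groups, and $|\tau|\le KW/\Lambda<1$.

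By (12), the integer $\Lambda z-4\Sigma+4t_r$ has absolute value less than 2. It is a multiple of 4, so it is zero. Since $|4\Sigma-4t_r|<\Lambda$, we get $z=0$ and $\Sigma=t_r$. Thus $\phi_i=\phi_{i+1}$ whenever instance $r$ is unsolvable.

Estimates within $N^{-K}/5$ therefore decide all $M$ instances. The supposed algorithm would take $M^{2-2\gamma}(\log M)^{O(1)}=O(M^{2-\gamma})$ time, a contradiction. ∎

**Proof of Proposition 14.** Take a Subset Sum instance with positive integers $x_1,\dots,x_n$ and target $t\ge1$. Create negative points of weights $2x_1,\dots,2x_n$ and a positive point of weight $2t-1$, and sort them by decreasing weight. Append a positive point of weight 1, and let $K=N=n+2$.

Point $N$ is a tail point. It changes the utility of $S$ exactly when $a(S)=-1$. By parity, this means that $S$ contains the point of weight $2t-1$, together with negative points whose items sum to $t$. Hence $\phi_N=0$ if the instance is unsolvable, and $\phi_N\ge\delta:=1/(N2^N)$ otherwise. This proves NP-hardness.

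An estimate with error at most $(\phi_N+\delta)/4$ is at most $\delta/4$ in the first case and at least $\delta/2$ in the second. It therefore decides the instance, in $N^{O(1)}\delta^{-c}=2^{cn}n^{O(1)}$ operations. ∎
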